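# Maximum-Norm Error Estimates for the Leapfrog Scheme in Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Liu and Xiao proved that their leapfrog scheme for unconstrained parabolic optimal control is second-order accurate in a discrete $L^2(L^\infty)$ norm on the square, for $C^{4,3}$ solutions and a fixed regularization parameter $\gamma$. Under the same regularity, we prove second-order accuracy in the space-time maximum norm, in every dimension, without logarithms or a mesh ratio condition. With bounded derivatives $\partial_t\partial_i^2$ in addition, the result holds on arbitrary bounded domains. For $\gamma\le1$, and with the control weighted by $\sqrt\gamma$, the constant multiplying the norm of the solution depends only on the dimension. On fitted grids we also estimate the unweighted control error. The backward Euler closing step contributes a term $\tau^2/(\tau+\sqrt\gamma)$, which is sharp, and a second-order closing step removes it. Finally, we treat control bounds $u_a\le0\le u_b$ on the cube, for fixed $\gamma$ and smooth compatible data, with weakly imposed initial and terminal values. There the nodal control converges with second order in the maximum norm, with no assumption on the active set.

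Keywords: Parabolic optimal control, Leapfrog scheme, Maximum norm, Regularization parameter, Control constraints

## 1. Introduction

A computed control is applied at individual times and places, often with a very small control cost. One therefore wants error bounds that hold at every grid point and display their dependence on that cost. This paper proves such bounds for the leapfrog discretization of a distributed heat control problem.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded and open, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. For $\gamma>0$, consider the minimization of

$$J(y,u)=\tfrac12\|y-g\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2 \tag{1.1}$$

subject to

$$-\partial_ty+\Delta y=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0. \tag{1.2}$$

The optimal control is $u=p/\gamma$, where the adjoint state solves [1]

$$\partial_tp+\Delta p+y=g\ \text{ in }Q,\qquad p=0\ \text{ on }\Sigma,\qquad p(\cdot,T)=0. \tag{1.3}$$

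Second-order $L^2$ estimates are known for Crank–Nicolson [2] and BDF2 [3] discretizations of this system. Under control constraints, second order in time has been obtained in $L^2$ by postprocessing [4] and by variational discretization [5]. Nodal controls for elliptic problems are studied in [6], under assumptions on the active set. The dependence of Hilbert-norm error constants on $\gamma$ is analyzed in [7], where the adjoint state is scaled as it is below.

The leapfrog formula with an implicit last step is a classical boundary value method. Axelsson and Verwer [8], following Fox and Mitchell, proved its second-order accuracy for initial value problems for ordinary differential equations. Its time matrix was diagonalized in [9]. Li, Liu and Xiao [10] applied it to (1.2)–(1.3). Their Theorem 2.1 gives an $O(\tau^2+h^2)$ error in the discrete $L^2(L^\infty)$ norm on the unit square, with a constant that may depend on $\gamma$ and $T$. Their energy argument uses a Sobolev embedding that requires $d\le3$. Liu and Xiao studied Robin conditions [11], and semilinear problems with control constraints, where the convergence analysis assumes time periodicity [12].

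We improve the theorem of [10] as follows.

- For $C^{4,3}$ solutions, the error is of second order at every space-time node, in every dimension, with explicit dependence on $\gamma$ and $T$. Arbitrary bounded domains are allowed if $\partial_t\partial_i^2y$ and $\partial_t\partial_i^2p$ are also bounded and continuous (Theorem 2.1).
- On fitted grids, a second-order closing step gives a second-order control error uniformly for $\gamma\le1$, relative to the $C^{4,3}$ norms of $y$ and $u$. This is false for the backward Euler closing step, and we determine the exact loss (Theorems 2.1 and 4.1).
- On the cube, for fixed $\gamma$ and smooth compatible data, a variant with modified end equations retains second-order maximum-norm accuracy of the control under bounds $u_a\le0\le u_b$. Neither $C^{4,3}$ regularity nor any structure of the active set is assumed (Theorem 5.1).

The main step is a lower bound, uniform in all parameters, for the determinant that couples the physical and parasitic leapfrog modes at the two ends of the time interval. We transfer it to the maximum norm with the Hardy–Sobolev functional calculus of Batty, Gomilko and Tomilov [13].

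Section 2 presents the scheme and its error estimate. Section 3 proves stability, Section 4 proves sharpness, and Section 5 treats control constraints. Section 6 concludes, and Appendix A supplies a resolvent bound.

## 2. Leapfrog scheme and its maximum-norm error estimate

Let $N\ge2$, $\tau=T/N$ and $t_n=n\tau$. Put $\Omega_h=\Omega\cap\prod_i h_i\mathbb Z$ and $h=\max_ih_i$, and let $\|\cdot\|$ be the maximum norm on $\Omega_h$. In Sections 2–4, $C$ depends only on $d$.

For $x\in\Omega_h$, let $\vartheta_i^\pm\in(0,1]$ be the largest number such that the open segment from $x$ to $x_i^\pm=x\pm\vartheta_i^\pm h_i\mathbf e_i$ lies in $\Omega$. With zero values on $\partial\Omega$, define

$$\delta_i^2v(x)=\sum_\pm\frac{v(x_i^\pm)-v(x)}{\vartheta_i^\pm h_i^2},\qquad \Delta_h=\sum_i\delta_i^2,\qquad A=-\Delta_h .$$

This is the symmetric discretization of [14]. We call the grid *fitted*, and put $\nu=0$, if all $\vartheta_i^\pm=1$. Otherwise we put $\nu=1$. On $(0,1)^d$ with $1/h_i\in\mathbb N$, the grid is fitted and $\Delta_h$ is the usual difference Laplacian used in [10].

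The matrix $A$ is a symmetric positive definite M-matrix. Moreover $A\mathbf 1\ge0$, and $A\mathbf 1\ge h^{-2}$ wherever some $\vartheta_i^\pm<1$.

Let $Dv^n=(v^{n+1}-v^{n-1})/(2\tau)$ for $0<n<N$, and

$$\tau Dv^N=\alpha_0v^N+\alpha_1v^{N-1}+\alpha_2v^{N-2},\qquad -\tau Dv^0=\alpha_0v^0+\alpha_1v^1+\alpha_2v^2 .$$

The closing step has order $k$, with $(\alpha_0,\alpha_1,\alpha_2)=(1,-1,0)$ for $k=1$ and $(\frac32,-2,\frac12)$ for $k=2$. The scheme is

$$DY^n+AY^n+P^n/\gamma=-f^n\quad(1\le n\le N),\qquad Y^0=y_0, \tag{2.1}$$

$$DP^n-AP^n+Y^n=g^n\quad(0\le n<N),\qquad P^N=0, \tag{2.2}$$

with $U=P/\gamma$. For $k=1$ it is the scheme analyzed in [10]. The choice $k=2$ is equivalent to a Crank–Nicolson closing step, as one sees by averaging each end equation with the adjacent leapfrog equation.

We write $v\in C^{4,3}$ if $v\in C(\overline Q)$ and the derivatives $\partial_t^jv$ $(j\le3)$ and $\partial_i^jv$ $(j\le4)$ are bounded and continuous on $\Omega\times[0,T]$. If $\nu=1$, we require the same of $\partial_t\partial_i^2v$. The largest of the corresponding supremum norms is denoted by $\|v\|_{4,3}$. Finally, set

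$$\Theta=\min(T,\sqrt\gamma),\qquad b=\frac{\tau}{\sqrt\gamma},\qquad\lambda=\frac1{1+b/3},\qquad\Lambda_n=\lambda^{\min(n,N-n)} .$$

**Theorem 2.1.** *Let $d\ge1$ and $k\in\{1,2\}$. The system (2.1)–(2.2) is invertible. Assume $y,p\in C^{4,3}$, and put $K=\|y\|_{4,3}+\sqrt\gamma\|u\|_{4,3}$. Then, for $0\le n\le N$,*

$$\|Y^n-y^n\|+\sqrt\gamma\,\|U^n-u^n\|\le CK\big[\Theta(\tau^2+h^2)+\Lambda_n\tau(\tau^k+h^2)+\nu h^2\big], \tag{2.3}$$

*where $C$ depends only on $d$. In particular, for $\tau\le1$,*

$$\max_n\big(\|Y^n-y^n\|+\gamma^{-1/2}\|P^n-p^n\|\big)\le C(1+\Theta)K(\tau^2+h^2). \tag{2.4}$$

*If the grid is fitted and $\tau,\gamma\le1$, then also*

$$\max_n\|U^n-u^n\|\le C\big(\|y\|_{4,3}+\|u\|_{4,3}\big)\Big(\tau^2+h^2+\frac{\tau^{k+1}}{\tau+\sqrt\gamma}\Big). \tag{2.5}$$

The proof uses a stability estimate. Put $Z=\tau A$, and consider pairs $w^n=(v^n,q^n)$ satisfying

$$\frac{w^{n+1}-w^{n-1}}2+Mw^n=\tau R^n\quad(0<n<N),\qquad M=\begin{pmatrix}Z&b\\ b&-Z\end{pmatrix}, \tag{2.6}$$

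$$-Dq^0+Aq^0=R^0,\qquad Dv^N+Av^N=R^N . \tag{2.7}$$

**Proposition 2.2.** *For any prescribed $v^0$, $q^N$ and $R^0,\dots,R^N$, the system (2.6)–(2.7) has a unique solution, and*

$$\|w^n\|\le C\Theta\max_{0<m<N}\|R^m\|+C\Lambda_n\big(\|v^0\|+\|q^N\|+\tau\|R^0\|+\tau\|R^N\|\big).$$

This is proved in Section 3.

*Proof of Theorem 2.1.* The pair $(Y,\sqrt\gamma U)$ solves a system of the form (2.6)–(2.7), because the coupling terms in the two end equations involve only the prescribed values $Y^0$ and $P^N$. This gives invertibility.

For a function $\varphi$ vanishing on $\partial\Omega$, split $(\Delta_h-\Delta)\varphi=\mathcal T_0\varphi+\mathcal T_1\varphi$. At each node, $\mathcal T_0$ collects the directions with $\vartheta_i^+=\vartheta_i^-=1$, and $\mathcal T_1$ collects the others. Taylor's formula gives $|\delta_i^2\varphi|\le\sup|\partial_i^2\varphi|$ at every node, and

$$\|\mathcal T_0\varphi\|\le Ch^2\max_i\sup|\partial_i^4\varphi|,\qquad |\mathcal T_1\varphi|\le C\nu h^2\max_i\sup|\partial_i^2\varphi|\;A\mathbf 1 .$$

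Since $A^{-1}\ge0$ entrywise, the corrector $\chi\varphi=A^{-1}\mathcal T_1\varphi$ satisfies

$$\|\chi\varphi\|\le C\nu h^2\max_i\sup|\partial_i^2\varphi|,\qquad A(\varphi+\chi\varphi)=-\Delta\varphi-\mathcal T_0\varphi . \tag{2.8}$$

Let $\mathbf y=(y,\sqrt\gamma u)$ and $w=(Y,\sqrt\gamma U)-\mathbf y-\chi\mathbf y$. Then $w$ solves (2.6)–(2.7) with

$$\begin{aligned}
R^n&=\big[(\partial_t-D)\mathbf y+(\mathcal T_0y,-\sqrt\gamma\,\mathcal T_0u)-D\chi\mathbf y-\gamma^{-1/2}(\sqrt\gamma\,\chi u,\chi y)\big]^n,\quad 0<n<N,\\
R^N&=\big[(\partial_t-D)y+\mathcal T_0y-D\chi y\big]^N,\\
R^0&=\sqrt\gamma\,\big[(D-\partial_t)u+\mathcal T_0u+D\chi u\big]^0 .
\end{aligned}$$

Taylor's formula and (2.8) yield $\|v^0\|+\|q^N\|\le CK\nu h^2$ and

$$\|R^n\|\le CK(\tau^2+h^2+\nu\gamma^{-1/2}h^2)\quad(0<n<N),$$

$$\|R^N\|\le C\|y\|_{4,3}(\tau^k+h^2),\qquad\|R^0\|\le C\sqrt\gamma\,\|u\|_{4,3}(\tau^k+h^2). \tag{2.9}$$

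As $\Theta\le\sqrt\gamma$, Proposition 2.2 and (2.8) give (2.3), and hence (2.4).

Now let $\nu=0$ and $\tau,\gamma\le1$. For $0<n<N$ we have $\Lambda_n\le3\sqrt\gamma/(\tau+\sqrt\gamma)$, so dividing (2.3) by $\sqrt\gamma$ gives (2.5) at these levels. At $n=N$ the control error is zero. At $n=0$, (2.7) and the maximum principle give

$$\|q^0\|\le2\|q^1\|+\|q^2\|+\tau\|R^0\| .$$

Here $q=\sqrt\gamma(U-u)$, so (2.9) completes the proof. □

**Remark 2.1.** On the square, the hypotheses are implied by those of [10, Theorem 2.1], and summing the squares of (2.3) in time recovers that theorem. The same argument gives the $L^2(L^\infty)$ estimate for $d>3$, which [10, Remark 2.3] leaves unproved.

**Remark 2.2.** The constants $C$ are independent of $\gamma$, but the norms of the exact solution need not be. For fixed data, layers may form as $\gamma\to0$. In Example 2 of [10], $y$ and $u$ do not depend on $\gamma$ and the Crank–Nicolson closing step is used. There (2.5) gives a control error $O(\tau^2+h^2)$ uniformly for $\gamma\le1$.

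## 3. Stability of the linear system

Let $\mathbb S_\psi=\{z\ne0:|\arg z|<\psi\}$. For $0<\psi\le\pi/8$ and $\phi$ holomorphic in $\mathbb S_{2\psi}$, define the submultiplicative norm

$$\|\phi\|_{\mathcal H}=\sup_{\mathbb S_{2\psi}}|\phi|+\int_{\partial\mathbb S_\psi}|\phi'(z)|\,|dz| .$$

The following bound is a special case of the calculus in [13]. We include a short proof.

**Lemma 3.1.** *In the maximum norm, $\|\phi(Z)\|\le C(d,\psi)\|\phi\|_{\mathcal H}$.*

*Proof.* Cauchy's estimate gives $\phi'(z)=O(1/|z|)$ for $|\arg z|\le\psi$. Hence, for $x>0$,

$$\phi'(x)=\frac1{2\pi\mathrm i}\int_{\partial\mathbb S_\psi}\phi'(z)\frac{2z}{z^2-x^2}\,dz .$$

Integrating from each eigenvalue of $Z$ to infinity gives

$$\phi(Z)=\phi(\infty)-\frac1{2\pi\mathrm i}\int_{\partial\mathbb S_\psi}\phi'(z)\int_0^\infty2z\,(z-t-Z)^{-1}(z+t+Z)^{-1}\,dt\,dz .$$

The points $z-t$ and $-z-t$ lie outside $\mathbb S_\psi$ and have modulus at least $(|z|+t)\sin(\psi/2)$. By Lemma A.1, the inner integral has norm at most $C(d,\psi)\int_0^\infty|z|(|z|+t)^{-2}dt=C(d,\psi)$. □

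We now replace $Z$ by a scalar $z\in\mathbb S_{\pi/4}$. With principal square roots, put

$$s=\sqrt{z^2+b^2},\qquad c=\sqrt{1+s^2},\qquad\rho=c-s=\frac1{c+s},\qquad\kappa=\frac b{s+z}.$$

Then $M^2=s^2I$ and $\rho^{-1}-\rho=2s$. The vectors $(1,\kappa)$ and $(-\kappa,1)$ are eigenvectors of $M$ for $s$ and $-s$.

**Lemma 3.2.** *Uniformly in $b\ge0$, the functions $\kappa$, $z/s$, $b/s$ and $(\alpha_0+z)^{-1}$ have bounded $\mathcal H$ norms, and*

$$\|\rho^n\|_{\mathcal H}\le C\lambda^n\quad(n\ge0),\qquad\|1/c\|_{\mathcal H}\le C\lambda .$$

*Proof.* Put $\mu=1+(|z|+b)/3$. Since $\operatorname{Re}z^2\ge0$,

$$|s|\ge\max(|z|,b),\qquad\operatorname{Re}s\ge\frac{|z|+b}3,\qquad\operatorname{Re}c\ge1,\qquad|c|\ge\max(1,|s|)\ge\frac\mu2 .$$

Thus $|\rho|\le1/\mu$. From $\rho'=-\rho z/(sc)$ and $(1/c)'=-z/c^3$ we obtain

$$|(\rho^n)'|\le2n\mu^{-n-1},\qquad|(1/c)'|\le4\mu^{-2}.$$

The derivatives $\kappa'=-\kappa/s$, $(z/s)'=b^2/s^3$ and $(b/s)'=-bz/s^3$ are bounded by $Cb(|z|+b)^{-2}$. Integration along the two rays gives the assertions. The case of $(\alpha_0+z)^{-1}$ is immediate. □

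The columns of

$$\Phi^n=\rho^n\begin{pmatrix}1&-(-1)^n\kappa\\ \kappa&(-1)^n\end{pmatrix}$$

solve the homogeneous recurrence (2.6). The reflection $(\mathcal Rw)^n=(-q^{N-n},v^{N-n})$ preserves homogeneous solutions, and $\mathcal R^2=-I$. Define

$$\mathcal Bw=\Big(v^0,\ q^0+\frac{\alpha_1q^1+\alpha_2q^2}{\alpha_0+z}\Big).$$

The four end conditions in Proposition 2.2 prescribe

$$\mathcal Bw=\Big(v^0,\frac{\tau R^0}{\alpha_0+z}\Big),\qquad\mathcal B\mathcal Rw=\Big(-q^N,\frac{\tau R^N}{\alpha_0+z}\Big). \tag{3.1}$$

With $\mathcal E=\mathcal B\Phi$ and $\mathcal F=\mathcal B\mathcal R\Phi$, the homogeneous solution $w=\Phi a+(\mathcal R\Phi)a'$ satisfies

$$\binom{\mathcal Bw}{-\mathcal B\mathcal Rw}=\mathcal M\binom a{a'},\qquad\mathcal M=\begin{pmatrix}\mathcal E&\mathcal F\\-\mathcal F&\mathcal E\end{pmatrix}. \tag{3.2}$$

**Lemma 3.3.** *There is an absolute $\psi>0$ for which the entries of $\mathcal M^{-1}$ have $\mathcal H$ norms bounded independently of $N$ and $b$.*

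*Proof.* First let $z>0$. Then $\mathcal E$ and $\mathcal F$ are real, so $\det\mathcal M=|\det(\mathcal E+\mathrm i\mathcal F)|^2$.

If $w^n=\zeta^n(v,q)$ is a homogeneous solution, then $zq-bv=\frac12(\zeta-\zeta^{-1})q$. Therefore

$$(\alpha_0+z)(\mathcal Bw)_2-b(\mathcal Bw)_1=\ell(\zeta)q,$$

where

$$\ell(\zeta)=\alpha_0+\alpha_1\zeta+\alpha_2\zeta^2+\frac{\zeta-\zeta^{-1}}2=-\frac{(1-\zeta)^{k+1}}{2\zeta},\qquad\ell(1/\zeta)=(-\zeta)^{1-k}\ell(\zeta).$$

Apply this row operation to $\mathcal E+\mathrm i\mathcal F$. With $\rho_1=\rho^N$ and $\rho_2=\rho^{N+1-k}$, it gives

$$(\alpha_0+z)\det(\mathcal E+\mathrm i\mathcal F)=\det\begin{pmatrix}1-\mathrm i\kappa\rho_1&-\kappa-\mathrm i(-1)^N\rho_1\\ \ell(\rho)\big(\kappa+\mathrm i(-1)^{k-1}\rho_2\big)&\ell(-\rho)\big(1-\mathrm i(-1)^N\kappa\rho_2\big)\end{pmatrix}.$$

We have $1-\kappa^2=2z/(s+z)\ge z/s$ and $1-\rho^2=2s\rho$. Since $\rho_j\le\rho$,

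$$\frac{|\kappa\pm\mathrm i\rho_j|^2}{|1\pm\mathrm i\kappa\rho_j|^2}=1-\frac{(1-\kappa^2)(1-\rho_j^2)}{1+\kappa^2\rho_j^2}\le1-\rho z .$$

Also $|1\pm\mathrm i\kappa\rho_j|\ge1$, $\ell(-\rho)\ge1/(2\rho)$ and $|\ell(\rho)|\le(1-\rho)\ell(-\rho)$. It follows that

$$|\det(\mathcal E+\mathrm i\mathcal F)|\ge\frac{1-(1-\rho)(1-\rho z)}{2\rho(\alpha_0+z)}\ge\frac{\max(1,z)}{3+2z}\ge\frac15 .$$

Thus $\det\mathcal M\ge1/25$ on the positive axis.

By Lemma 3.2, the entries of $\mathcal M$ are uniformly bounded in $\mathbb S_{\pi/4}$. Cauchy's estimate then bounds $|z(\det\mathcal M)'|$ in $\mathbb S_{\pi/8}$ by an absolute constant. Integrating along circular arcs, we find an absolute $\psi\le\pi/16$ such that $|\det\mathcal M|\ge1/50$ in $\mathbb S_{2\psi}$. For this $\psi$,

$$\|1/\det\mathcal M\|_{\mathcal H}\le50+2500\,\|\det\mathcal M\|_{\mathcal H}\le C,$$

and Cramer's rule finishes the proof. □

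*Proof of Proposition 2.2.* Fix $\psi$ as in Lemma 3.3. For $n\in\mathbb Z$, put

$$\mathcal G^n=\frac{\rho^{|n|}}c\,\frac Ms\quad(n\text{ even}),\qquad\mathcal G^n=\operatorname{sgn}(n)\frac{\rho^{|n|}}c\,I\quad(n\text{ odd}).$$

The identities $M^2=s^2I$, $\rho^{-1}-\rho=2s$ and $\rho+s=c$ show that $\frac12(\mathcal G^{n+1}-\mathcal G^{n-1})+M\mathcal G^n$ equals $I$ for $n=0$ and vanishes otherwise. Hence

$$\widetilde w^n=\tau\sum_{0<m<N}\mathcal G^{n-m}(Z)R^m$$

solves (2.6). Lemmas 3.1 and 3.2 give

$$\|\widetilde w^n\|\le C\tau\sum_{0<m<N}\lambda^{|n-m|+1}\|R^m\|\le C\Theta\max_{0<m<N}\|R^m\| .$$

Add $\Phi(Z)a+(\mathcal R\Phi)(Z)a'$ to $\widetilde w$, and use (3.2) to choose $a,a'$ so that the sum satisfies (3.1). By Lemmas 3.1–3.3,

$$\|a\|+\|a'\|\le C\big(\max_n\|\widetilde w^n\|+\|v^0\|+\|q^N\|+\tau\|R^0\|+\tau\|R^N\|\big).$$

Since $\|\Phi^n(Z)\|\le C\lambda^n$, the estimate follows. The system is square and solvable for every right-hand side, so the solution is unique. □

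## 4. An example: sharpness as $\gamma\to0$

Let $\Omega=(0,1)^d$, $T=1$ and $\varphi(x)=\prod_ix_i(1-x_i)$. Choose $y_0=0$, $g=t^2\varphi$ and $f=t^2\Delta\varphi-2t\varphi$. For every $\gamma$, the exact solution is $y=t^2\varphi$, $u=p=0$. The scheme with $k=2$ reproduces it exactly on a fitted grid.

**Theorem 4.1.** *For this example and $k=1$, there is $\gamma_0=\gamma_0(d)>0$ such that*

$$\|U^{N-1}-u^{N-1}\|\ge\frac1C\,\frac{\tau^2}{\tau+\sqrt\gamma}$$

*for all $\gamma\le\gamma_0$, all $N\ge3$, and all integers $1/h_i\ge2$.*

*Proof.* The error $(Y-y,\sqrt\gamma U)$ solves (2.6)–(2.7), and its only nonzero datum is $R^N=\tau\varphi$. Average these equations over $\Omega_h$ with weights proportional to the eigenvector $\prod_i\sin\pi x_i$. This gives the scalar system with $0<z\le\pi^2d\tau$ and $R^N=\tau\bar\varphi$. The inequality $x(1-x)\ge\frac14\sin\pi x$ shows that $8^{-d}\le\bar\varphi\le1$.

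The scalar solution is $\Phi a+(\mathcal R\Phi)a'$, with $|a|+|a'|\le C\tau^2$ by Lemma 3.3. The conditions $q^N=0$ and $(1+z)v^N-v^{N-1}=\tau^2\bar\varphi$ give

$$a_1'=\kappa a_2'+O(\rho^N\tau^2),\qquad\tau^2\le C|a_2'|+C\rho^{N-1}\tau^2 .$$

Moreover,

$$q^{N-1}=\rho(a_1'+\kappa a_2')+O(\rho^{N-1}\tau^2)=\rho\big(2\kappa a_2'+O(\rho^{N-2}\tau^2)\big).$$

Now $\rho^{N-2}\le(1+b)^{-(N-2)}\le3\sqrt\gamma$. For small $\gamma_0$ we also have $z\le b$, so $\kappa\ge1/3$ and $\rho\ge1/(1+3b)$. After decreasing $\gamma_0$, we conclude that

$$|q^{N-1}|\ge\frac{\tau^2}{C(1+b)} .$$

Since $|q^{N-1}|\le\sqrt\gamma\|U^{N-1}\|$, the theorem follows. □

**Remark 4.1.** Thus the last term of (2.5) is sharp for $k=1$. Along $\gamma=\tau^2$, the control computed with the backward Euler closing step is only first-order accurate in the maximum norm, even for fixed polynomial data.

## 5. Leapfrog scheme with control constraints

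Let $\Omega=(0,1)^d$ with integers $1/h_i\ge2$. Impose $u_a\le u\le u_b$ in (1.1)–(1.2), with constants $u_a\le0\le u_b$. The optimal control is now $u=\Pi(p/\gamma)$, where $\Pi$ is the projection onto $[u_a,u_b]$ [1]. Its kinks generally prevent $y$ from belonging to $C^{4,3}$. In this section, $C$ may depend on $d$, $T$, $\gamma$ and the data, but not on the mesh.

Take $k=1$, and let $\tau_0=\tau_N=\tau/2$ and $\tau_n=\tau$ otherwise. We impose the initial and terminal values weakly, by the summation-by-parts technique of [15]. For $0\le n\le N$, set

$$Lv^n=Dv^n+Av^n+\mathbf 1_{n=0}\frac{v^0}{\tau_0},\qquad L^*q^n=-Dq^n+Aq^n+\mathbf 1_{n=N}\frac{q^N}{\tau_N}.$$

The scheme is

$$LY+U=-f+\mathbf 1_{n=0}\frac{y_0}{\tau_0},\qquad L^*P=Y-g,\qquad U=\Pi(P/\gamma). \tag{5.1}$$

At all interior time levels it uses the same leapfrog differences as (2.1)–(2.2).

Extend the data and all solutions oddly and 2-periodically in each space variable. The operators $A$ and $L$ then act on periodic lattice functions, and commute with the forward and backward differences $\delta_i^\pm$. Write

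$$\|v\|_r^r=h_1\cdots h_d\sum_{\text{one period}}|v|^r,\qquad\|v\|_{\sigma,r}^\sigma=\sum_n\tau_n\|v^n\|_r^\sigma,$$

with the usual meaning for infinite exponents. Summation by parts shows that $L^*$ is the adjoint of $L$ in the inner product $\langle\cdot,\cdot\rangle$ of $\|\cdot\|_{2,2}$, and that

$$\langle(L-A)v,v\rangle=\tfrac12\big(\|v^0\|_2^2+\|v^N\|_2^2\big). \tag{5.2}$$

**Theorem 5.1.** *Let $d\ge1$, and assume that the odd periodic extensions of $f$, $g$ and $y_0$ are of class $C^3$. Then (5.1) has a unique solution, and*

$$\max_n\big(\|U^n-u^n\|+\|P^n-p^n\|\big)+\|Y-y\|_{2,2}\le C(\tau^2+h^2).$$

We need two lemmas. From now on, $r=4d$.

**Lemma 5.2.** *Under these assumptions, $\partial_ty$, $\nabla\partial_ty$, $\nabla^2y$, $\partial_t^2p$ and $\nabla^2p$ are bounded, and*

$$\partial_t^2y\in L^{3/2}(L^r)\cap L^2(L^2),\qquad\partial_t^3p\in L^{3/2}(L^r),\qquad\sup_t\|p(t)\|_{W^{4,r}}<\infty .$$

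*The control is Lipschitz. Along every line parallel to a space or time axis, its derivative has variation at most $C$ over one period or over $[0,T]$, respectively.*

*Proof.* We use standard facts about the periodic heat equation [16, 17]. With zero initial value, a source in $L^{\sigma_1}(L^{\sigma_2})$, $1<\sigma_1,\sigma_2<\infty$, gives $\partial_tv$ and $\nabla^2v$ in the same space. A Hölder source makes these derivatives Hölder continuous, and a bounded source makes $\nabla v$ bounded. A Lipschitz initial value contributes a solution with bounded gradient, whose time derivative is $O(t^{-1/2})$ and lies in $L^2(L^2)$.

Since $|u|\le|p|/\gamma$, repeated use of the first fact and Sobolev embedding shows that $y$ and $p$ are Hölder continuous. So is $u$, which vanishes on $\Sigma$. Hence $\partial_ty$, $\nabla^2y$, $\partial_tp$ and $\nabla^2p$ are Hölder continuous, and $u$ is Lipschitz.

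The function $\partial_ty$ solves a heat equation with the bounded source $-\partial_t(u+f)$ and the Lipschitz initial value $\Delta y_0-(u+f)(0)$. This gives the remaining assertions about $y$.

Next, $\partial_tp$ solves a backward heat equation with the Hölder source $\partial_t(y-g)$ and terminal value $(g-y)(T)\in C^2$. Thus $\partial_t^2p$ and $\nabla^2\partial_tp$ are continuous. The identity $\Delta p=g-y-\partial_tp$ then gives the $W^{4,r}$ bound. Similarly, $\partial_t^2p$ has a source in $L^{3/2}(L^r)$ and the Lipschitz terminal value $(\partial_tg-\Delta g+u+f)(T)$. Hence $\partial_t^3p\in L^{3/2}(L^r)$.

Finally, in $Q$ we have

$$u=p/\gamma-(p/\gamma-u_b)_++(u_a-p/\gamma)_+ .$$

If a function $\phi$ of one variable has $|\phi'|,|\phi''|\le B$ on a bounded interval, then $\phi_++Bx^2/2$ is a maximum of two convex Lipschitz functions. Its derivative is therefore monotone and bounded. This bounds the variation of $(\phi_+)'$. Odd reflection preserves such a bound. □

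**Lemma 5.3.** *The inverse $S=L^{-1}$ exists on periodic lattice functions. Both $S$ and $S^*$ satisfy*

$$\|SR\|_{\infty,\infty}\le C\min\big(\|R\|_{1,\infty},\|R\|_{3/2,r}\big),$$

$$\|\delta_i^\pm SR\|_{3,\infty}\le C\|R\|_{3/2,r},\qquad\|\delta_i^\pm SR\|_{\infty,\infty}\le C\|R\|_{3,r}.$$

*In addition, at each node $x$, $\max_n|((L-A)^{-1}R)^n(x)|\le\sum_m\tau_m|R^m(x)|$.*

*Proof.* Use the functions of Section 3 with $b=0$, and put

$$\theta=\Big(\frac{1-\rho}{1+\rho}\Big)^2=\frac{c-1}{c+1}=\frac{z^2}{(c+1)^2},$$

$$\phi_n=(-\rho)^{-n}\big(1+\theta(-\rho^2)^n\big),\qquad\hat\phi_n=\rho^n\big(1+\theta(-\rho^2)^{N-n}\big).$$

With $A$ replaced by $z/\tau$, the sequence $\phi$ satisfies every homogeneous row of $L$ except the last. The sequence $\hat\phi$ satisfies every homogeneous row except the first. Also

$$W_m:=\phi_m\hat\phi_{m+1}-\phi_{m+1}\hat\phi_m=2c(-1)^m\big(1-\theta^2(-\rho^2)^N\big).$$

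Applying $L$ to $n\mapsto\phi_{\min(n,m)}\hat\phi_{\max(n,m)}$ gives $W_m/(2\tau_m)$ in row $m$ and zero elsewhere. Therefore

$$(SR)^n=\sum_m\tau_mS_{nm}(Z)R^m,\qquad S_{nm}=2\phi_{\min(n,m)}\hat\phi_{\max(n,m)}/W_m .$$

Since $S_{nm}(0)=\pm1$, the last assertion follows.

In $\mathbb S_{\pi/4}$ we have $|\theta|\le\min(1,|z|^2/4)$, $|\theta'|\le C\mu^{-2}$ and $|\rho|\le1/\mu$, where $\mu=1+|z|/3$. Treating $|z|\le1$ and $|z|\ge1$ separately gives $|\theta^2\rho^{2N}|\le1/2$. Thus, with $j=|n-m|$, the function $S_{nm}$ equals $\rho^j/c$ times a function of bounded $\mathcal H$ norm. Furthermore,

$$|z\rho^j/c|\le2|z|\mu^{-j-1},\qquad|(z\rho^j/c)'|\le C\mu^{-j-3}+Cj|z|\mu^{-j-2},$$

so $\|z\rho^j/c\|_{\mathcal H}\le C/(j+1)$.

Lemma A.1 covers the whole lattice. We may therefore apply Lemma 3.1 to $A+\epsilon$ on periodic functions and let $\epsilon\downarrow0$. This gives

$$\|S_{nm}(Z)\|+\|(1+tA)S_{nm}(Z)\|\le C,\qquad t=(j+1)\tau . \tag{5.3}$$

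The periodic lattice heat semigroup satisfies

$$\|e^{-tA}\|_{r\to\infty}\le C(1+t^{-d/(2r)}),\qquad\|\delta_i^\pm e^{-tA}\|_{\infty\to\infty}\le Ct^{-1/2}.$$

The first bound follows from its Fourier series and interpolation. The second holds because the one-dimensional kernel $\mathsf k_\sigma$ of Appendix A is unimodal, so its variation is $2\mathsf k_\sigma(0)\le C\sigma^{-1/2}$.

Insert these bounds into $(1+tA)^{-1}=\int_0^\infty e^{-\sigma}e^{-\sigma tA}d\sigma$, and use (5.3). For $t=(j+1)\tau\le2T$ we obtain

$$\|S_{nm}(Z)\|_{r\to\infty}\le Ct^{-1/8},\qquad\|\delta_i^\pm S_{nm}(Z)\|_{r\to\infty}\le Ct^{-5/8}.$$

These kernels are bounded in the discrete $L^3$ and $L^{3/2}$ norms in time, respectively. Young's convolution inequality and (5.3) give the assertions for $S$. Time reversal gives them for $S^*$. □

*Proof of Theorem 5.1.* System (5.1) is the optimality system for minimizing $\frac12\|Y-g\|_{2,2}^2+\frac\gamma2\|U\|_{2,2}^2$, subject to its first equation and the nodal bounds. Strict convexity gives existence and uniqueness.

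Put $\varepsilon=\tau^2+h^2$. The truncation errors need not be $O(\varepsilon)$ pointwise, so we write them as differences of quantities of that size. A related device is used for interface problems in [18]. Bounded variation of the derivative of the control is used for ordinary differential equations in [19].

*Step 1: error equations.* Let $H_i$ be convolution in $x_i$ with the hat function of mass one and half-width $h_i$. Then $H_i\partial_i^2=\delta_i^2$. Write $\bar\varphi=H_1^2\cdots H_d^2\varphi$. By Jensen's inequality, $H_1\cdots H_d$ followed by restriction to the grid is a contraction from $L^\sigma$ to the discrete $L^\sigma$ space, for $1\le\sigma\le\infty$.

Let $(E\varphi)^n$ be the mean of $\varphi$ over $[t_n-\tau,t_n+\tau]\cap[0,T]$, so that $D=E\partial_t$. For $0<n<N$, Taylor's formula gives

$$|((E-I)\varphi)^n|\le C\tau\int_{t_{n-1}}^{t_{n+1}}|\partial_t^2\varphi|, \tag{5.4}$$

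also when $\partial_t^2\varphi$ is a measure. Analogous bounds in $x_i$ hold for $H_i-I$ and $H_i^2-I$. At $n=0,N$ we use instead $|((E-I)\varphi)^n|\le\tau\sup|\partial_t\varphi|$.

Set $e=Y-\bar y$, $\eta=P-\bar p$, $\xi=U-u$ and $\varphi=u+f$. Averaging (1.2)–(1.3) and subtracting from (5.1) gives

$$Le+\xi=F,\qquad L^*\eta=e+G, \tag{5.5}$$

where

$$\begin{aligned}
F&=(E-I)\bar\varphi+(\bar\varphi-\varphi)-\sum_i\delta_i^2\beta_i+\mathbf 1_{n=0}\frac{y_0-\bar y_0}{\tau_0},\qquad\beta_i=H_i\prod_{j\ne i}H_j^2\,(E-H_i)y,\\
G&=(\bar g-g)+(E-I)\partial_t\bar p+\sum_i(H_i-I)\partial_i^2\bar p .
\end{aligned}$$

*Step 2: consistency.* By Lemma 5.2, the two end values of $(E-I)\partial_t\bar p$ contribute $O(\tau^2)$ in $\|\cdot\|_{1,\infty}$. The rest of $G$ is $O(\varepsilon)$ in $\|\cdot\|_{3/2,r}$. Hence $\|S^*G\|_{\infty,\infty}\le C\varepsilon$.

We claim that

$$F=L\Psi+F_0+\sum_i\delta_i^+F_i+\sum_i\delta_i^2\widetilde F_i, \tag{5.6}$$

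with

$$\|\Psi\|_{\infty,\infty}+\|F_0\|_{1,\infty}+\|F_i\|_{1,\infty}+\|\widetilde F_i\|_{3/2,r}+\|\widetilde F_i\|_{2,2}\le C\varepsilon .$$

We check the four terms of $F$ in order.

1. By (5.4) and Lemma 5.2, $\sum_n\tau_n|((E-I)\bar\varphi)^n(x)|\le C\tau^2$ at every $x$. Lemma 5.3 therefore writes this term as $(L-A)\Psi=L\Psi+\sum_i\delta_i^2\Psi$, with $|\Psi|\le C\tau^2$.
2. We have $\bar\varphi-\varphi=\sum_i(H_i^2-I)\prod_{j<i}H_j^2\varphi$. On each grid line in direction $i$, the $i$th summand has discrete $L^1$ norm at most $Ch^2$, by Lemma 5.2. Its mean is zero by oddness. Summing along the line writes it as $\delta_i^+$ of a periodic function of size $O(h^2)$.
3. Let $\beta_i^\partial$ be the contribution of $(E-I)y$ to $\beta_i$ at $n=0,N$, extended by zero to the other levels. Since $\nabla\partial_ty$ is bounded, $\|\delta_i^-\beta_i^\partial\|_{1,\infty}\le C\tau^2$. By (5.4) and Lemma 5.2, $\beta_i-\beta_i^\partial$ is $O(\varepsilon)$ in both norms required of $\widetilde F_i$.
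4. The initial term is $O(h^2)$ in $\|\cdot\|_{1,\infty}$.

This proves (5.6). Applying $S^*S$ gives

$$S^*SF=S^*\Psi+S^*SF_0+\sum_i(\delta_i^+S^*)SF_i+\sum_i(\delta_i^+S^*)(\delta_i^-S)\widetilde F_i .$$

By Lemma 5.3, each term is $O(\varepsilon)$ in the maximum norm. Since $|\bar p-p|\le Ch^2$, (5.5) yields

$$P-p=-S^*S\xi+\widetilde G,\qquad\|\widetilde G\|_{\infty,\infty}\le C\varepsilon . \tag{5.7}$$

*Step 3: nonlinear stability.* The projection is monotone and nonexpansive. Thus $\gamma\xi^2\le\xi(P-p)$ and $\gamma|\xi|\le|P-p|$ at every node. Testing (5.7) with $\xi$ gives

$$\gamma\|\xi\|_{2,2}^2+\|S\xi\|_{2,2}^2\le\langle\widetilde G,\xi\rangle,$$

so $\|\xi\|_{2,2}+\|S\xi\|_{2,2}\le C\varepsilon$. Lemma 5.3 and interpolation now give

$$\gamma\|\xi\|_{\infty,\infty}\le\|P-p\|_{\infty,\infty}\le C\varepsilon+C\|\xi\|_{r,r}\le C\varepsilon+C\varepsilon^{2/r}\|\xi\|_{\infty,\infty}^{1-2/r}.$$

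Young's inequality proves the estimates for $U$ and $P$.

For the state, (5.2) applied to $A^{1/2}SR$ and to $SR$ gives

$$\|\delta_i^2SR\|_{2,2}\le\|ASR\|_{2,2}\le\|R\|_{2,2},\qquad\|\delta_i^+SR\|_{2,2}^2\le\langle R,SR\rangle\le C\|R\|_{1,\infty}^2 .$$

Hence $\|SF\|_{2,2}\le C\varepsilon$ by (5.6). Since $e=SF-S\xi$ and $|\bar y-y|\le Ch^2$, the proof is complete. □

**Remark 5.1.** The end equations were changed so that $L^*$ is the exact adjoint of $L$, which Step 3 requires. We do not prove Theorem 5.1 for the end equations of (2.1)–(2.2), and we do not claim that its constant is uniform in $\gamma$.

## 6. Conclusions

For $C^{4,3}$ solutions, the leapfrog scheme of [10] is second-order accurate at every space-time node and in every dimension. In the scaled variables, its stability estimate has explicit dependence on $\gamma$ and $T$ and no dependence on the domain. For small $\gamma$ the closing step matters: backward Euler can reduce the control to first order, whereas the second-order step avoids this loss on fitted grids. On the cube, with smooth compatible data and weakly imposed end values, second-order pointwise accuracy of the control also holds under bounds $u_a\le0\le u_b$, whatever the active set.

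## Appendix A: A maximum-norm resolvent estimate

On the full lattice, estimates of this kind are known; see [20]. The proof below uses Davies' exponential weights [21] to include arbitrary domains and unequal mesh sizes.

**Lemma A.1.** *On a subset of $\mathbb Z^d$, let*

$$(Av)_j=\sum_{j'\sim j}h_i^{-2}(v_j-v_{j'})+V_jv_j,$$

*where the sum runs over a symmetric set of nearest-neighbor edges and $i$ is the direction of the edge. Assume that $V\ge0$ is bounded and that every diagonal entry is at least $\sum_i2h_i^{-2}$. Then, for $0<\psi<\pi/2$,*

$$\|(z-A)^{-1}\|_{\infty\to\infty}\le C(d,\psi)/|z|\qquad(z\ne0,\ |\arg z|\ge\psi).$$

The matrix of Section 2 and the full lattice Laplacian both have this form.

*Proof.* Let $|\arg\zeta|\le(\pi-\psi)/2$ and $t=\frac12\operatorname{Re}\zeta>0$. Fix a node and translate it to the origin. Put $a_i=\min(1,h_i/\sqrt t)$, $\varphi_j=\sum_ia_i|j_i|$ and $A_\varphi=e^\varphi Ae^{-\varphi}$. Let $|\cdot|_2$ be the unweighted $\ell^2$ norm.

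An edge contributes

$$-2h_i^{-2}\big[(\cosh a_i-1)\operatorname{Re}(v_j\bar v_{j'})\pm\mathrm i\sinh a_i\operatorname{Im}(v_j\bar v_{j'})\big]$$

to $((A_\varphi-A)v,v)$. Since $|\operatorname{Im}(v_j\bar v_{j'})|\le|v_j-v_{j'}||v_j|$,

$$|((A_\varphi-A)v,v)|\le C\big(t^{-1/2}(Av,v)^{1/2}|v|_2+t^{-1}|v|_2^2\big).$$

We have $\operatorname{Re}(\zeta-t)=t$ and $|\zeta-t|\le Ct$. Hence $\operatorname{Re}[(\zeta-t)(A_\varphi v,v)]\ge-C|v|_2^2$, and $e^{-(\zeta-t)A_\varphi}$ has norm at most $C$ on $\ell^2$.

By the assumption on the diagonal, the nonnegative column $e^{-tA}\mathbf 1_{\{0\}}$ is bounded entrywise by the full lattice kernel $\prod_i\mathsf k_{t/h_i^2}(j_i)$. Here $\mathsf k_\sigma$ has Fourier transform $e^{-2\sigma(1-\cos\omega)}$. For $a=\min(1,\sigma^{-1/2})$, Parseval's identity gives

$$\sum_{j\in\mathbb Z}e^{\pm2aj}\mathsf k_\sigma(j)^2=\frac1{2\pi}\int_{-\pi}^\pi e^{-4\sigma(1-\cos\omega\cosh a)}\,d\omega\le Ca .$$

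Therefore $|e^\varphi e^{-\zeta A}\mathbf 1_{\{0\}}|_2^2\le C\prod_ia_i$, while $|e^{-\varphi}|_2^2\le C/\prod_ia_i$. By the Cauchy–Schwarz inequality, every column of $e^{-\zeta A}$ has $\ell^1$ norm at most $C$. Symmetry gives $\|e^{-\zeta A}\|_{\infty\to\infty}\le C$.

For $\psi\le\pm\arg z\le\pi$, integrate $e^{z\zeta}e^{-\zeta A}$ along the ray $\arg\zeta=\pm(\pi-\psi)/2$. The integral equals $(A-z)^{-1}$, and on this ray $\operatorname{Re}(z\zeta)\le-|z||\zeta|\sin(\psi/2)$. This proves the bound. □
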